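# Approximating the Frequency Distribution of a Stream at Every Resolution in Optimal Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an insertion-only stream of length at most $N$ over $m$ possible elements, in which element $e$ occurs $n_e$ times. Its *frequency distribution* is given by the numbers $C(T)$ of elements that occur at least $T$ times. Yim, Yamauchi, Kijima and Yamashita estimate $C(2^j)$ with $O(\epsilon^{-2}\log^2 m)$ bits when $N<m$. They need a condition on the stream, and their error does not vanish with $\epsilon$.

Let $W(x)=\sum_e\min(1,n_e/x)$. We give a randomized one-pass algorithm that works on every stream and uses $O(\epsilon^{-2}\log N+\log m)$ bits, hash functions included. Given any threshold $T$ and slack $1\le\Delta\le T$ after the pass, it returns, with probability $2/3$, a number within $\epsilon\sqrt{W(T)W(\Delta)}$ of the interval $[C(T+\Delta-1),C(T)]$. If $T$ and $\Delta$ are known in advance, $O(\epsilon^{-2}\log(2T/\Delta)+\log(mT))$ bits suffice. The numbers of elements of frequency exactly $1,\dots,\tau$, for $\tau\ge4$, can be estimated with total error $\epsilon C(1)$ in $O(\epsilon^{-2}\tau\log\tau+\log m)$ bits.

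We prove matching lower bounds when $m=N$, $\epsilon$ is below an absolute constant, and $1/\epsilon$ and the parameters fixed in advance are at most $N^{1/10}$. In this range, the last result answers a question of Chen, Indyk and Woodruff.

**Keywords:** Streaming algorithm, Frequency distribution, Profile, Space lower bound

## 1 Introduction

A monitor on a network link sees far more addresses than it can store. It may still need to know how many addresses were seen once, how many a thousand times, and how many a million times. These counts can differ by many orders of magnitude, so an error that is harmless for one can make another useless.

The first count, $C(1)$, is the *number of distinct elements*. After the work of Flajolet and Martin [9], Alon et al. [1] and Bar-Yossef et al. [2], Kane et al. [16] estimated it within relative error $\epsilon$ in the optimal $O(\epsilon^{-2}+\log m)$ bits.

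Yim et al. [19] study the *frequency distribution* $|C_0|,|C_1|,\dots$, where $|C_j|=C(2^j)$. They keep each occurrence with probability $2^{-j}$ and count the distinct survivors. Their main theorem puts the output between $(1-\epsilon)a_j$ and $(1+\epsilon)b_j$, where

$$a_j=\max_{0\le\alpha<s-j}\big(1-\exp(-2^\alpha)\big)|C_{j+\alpha}|,\qquad b_j=\min_{0\le\alpha\le j}\Big\{\big(1-4^{-2^{-\alpha}}\big)|C_0|+4^{-2^{-\alpha}}|C_{j-\alpha}|\Big\}$$

and $s=\lfloor\log_2N\rfloor$. For failure probability $\delta$, the space is $O(\epsilon^{-2}\log^2m\log\delta^{-1})$ bits, provided that $N<m$ and $b_j=O(a_j)$. The interval $[a_j,b_j]$ does not shrink when more memory is available.

The *profile* of a stream lists the numbers $\phi_i$ of elements of frequency exactly $i$. Datar and Muthukrishnan [8] sample distinct elements and count them exactly. This gives any $\phi_i$ or $C(T)$ within $\epsilon|C_0|$ in $O(\epsilon^{-2}\log(mN))$ bits. Chen, Indyk and Woodruff [5] estimate $\phi_1,\dots,\phi_\tau$ with total error $\epsilon|C_0|$ in $O(\epsilon^{-2}+\log m)$ bits when $\tau$ is constant. They ask for the optimal space when $\tau$ grows, and whether space can be saved by treating frequencies approximately.

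*Cap statistics* give errors that decrease with the threshold. Cohen [6] estimates $W(x)$ within relative error $\epsilon$ by sampling. With ideal hash functions, she uses $O(\epsilon^{-2}\log N)$ bits for one $x$, and $O(\epsilon^{-2}\log^2N)$ bits for a sample that serves every $x$ (see [7]). A difference of two caps approximates $C(T)$ up to a slack in the threshold. Her smaller sketches [7] estimate soft caps, and incur a fixed relative error on hard caps.

Two other lines of work have different guarantees. The *level sets* of Indyk and Woodruff [14] have errors governed by squared frequencies. These can be smaller than ours, at the price of further logarithmic factors in space. A purely relative error at all thresholds needs polynomial space in general, even with slack; Bishnu et al. [4] give bounds that are tight up to polylogarithmic factors at constant accuracy.

### Our Results

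For integers $1\le\Delta\le T$, call $\hat C$ an *$(\epsilon,\Delta)$-estimate of $C(T)$* if

$$C(T+\Delta-1)-\epsilon\sqrt{W(T)W(\Delta)}\ \le\ \hat C\ \le\ C(T)+\epsilon\sqrt{W(T)W(\Delta)}.\tag{1}$$

For $\Delta=1$ the threshold is exact and the error is at most $\epsilon|C_0|$. For $\Delta=T$ the error is only $\epsilon W(T)$.

We show that one summary, no larger in order than a sample of $\epsilon^{-2}$ elements with their counts, supports every pair $(T,\Delta)$. The table gives our bounds in bits, for $m=N$ and constant failure probability. The lower bounds hold in the parameter range of Theorem 3.5.

| Task | Earlier bound | This paper |
|---|---|---|
| The guarantee of [19] | $O(\epsilon^{-2}\log^2m)$ if $b_j=O(a_j)$ [19] | $O(\epsilon^{-2}\log m)$ on every stream |
| (1), with $T,\Delta$ given after the pass | $O(\epsilon^{-2}\log^2m)$ for $\Delta=T$ [6]; $O(\epsilon^{-2}\log m)$ for $\Delta=1$ [8] | $\Theta(\epsilon^{-2}\log m)$ |
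| (1), with $T,\Delta$ given in advance | $O(\epsilon^{-2}\log m)$ for $\Delta\in\{1,T\}$ [6, 8]; $O(\epsilon^{-2}+\log m)$ for constant $T$ [5] | $\Theta(\epsilon^{-2}\log\frac{2T}{\Delta}+\log m)$ |
| First $\tau\ge4$ entries of the profile | $O(\epsilon^{-2}+\log m)$ for constant $\tau$ [5] | $\Theta(\epsilon^{-2}\tau\log\tau+\log m)$ |

The last row answers the first question of [5]. The third row answers the second for threshold counts: a relative slack $\gamma$ replaces the factor $\log T$ by $\log(2/\gamma)$. Requiring all entries $|C_0|,\dots,|C_s|$ to be correct simultaneously costs a further factor $\log\log N$, which we also prove necessary. All the upper bounds come from Theorem 3.2.

**Organization.** Section 2 fixes the notation and explains the method. Section 3 states the algorithms and the bounds. The proofs are in Appendix A.

## 2 Preliminary

### 2.1 Problem Definition

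The input is a stream $S=e_1,e_2,\dots$ over $[1,m]$ of length $|S|\le N$, where $m,N\ge2$. It is read once. Neither the stream nor the query depends on the algorithm's coins. We count all memory held during the pass, including hash functions, in the worst case over the coins. Logarithms are binary.

Put $w_x(n)=\min(1,n/x)$, so that $W(x)=\sum_ew_x(n_e)$. Write $W_t(x)$ for the same sum on the first $t$ occurrences. The function $w_x$ is concave and subadditive. We have $W(1)=|C_0|$, $W(x)\ge1$ for $x\le|S|$, and

$$W(y)\le W(x)\le(y/x)W(y)\qquad(x\le y).\tag{2}$$

For example, take $10^6$ elements of frequency one and ten elements of frequency $10^6$. Then $|C_0|>10^6$, but the error in (1) at $T=\Delta=5\cdot10^5$ is $12\epsilon$.

An error proportional to $W(T)$ is not attainable in small space without slack. Feed a subset of $[1,T]$ and then $T-1$ copies of one element. Here $W(T)<2$, and $C(T)\in\{0,1\}$ tells whether the element is in the subset. Error $W(T)/5$ would therefore solve the indexing problem, which needs $\Omega(T)$ bits.

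We treat all our queries in one form. Fix a cap $\tau$. A *$(T,\Delta)$-test* is a map $g$ from the nonnegative integers to a Euclidean space such that

$$g(x)=0\ \ (x<T),\qquad g(x)=g(\tau)\ \ (x\ge\tau),\qquad\|g(x)-g(y)\|\le\min\big(1,|x-y|/\Delta\big).$$

The goal is to estimate $G=\sum_eg(n_e)$.

### 2.2 An Idea of Algorithm

Sample each element with probability $2^{-r}\approx1/W(\Delta)$. With the exact frequencies of the sampled elements, we would have an unbiased estimate $Z$ of $G$ with second moment $O(W(T)W(\Delta))$. Keeping such a sample for every $\Delta$ takes about $\log^2m$ bits. We remove a logarithmic factor in two steps.

First, we build a coarse summary with a precision parameter $K$. It stores short fingerprints and approximate counters. Each binary digit position is charged to at most $K$ counters *over all sampling rates together*. The summary therefore has about $K\log N$ bits, and it reproduces $Z$ with squared error $O(K^{-3/2}W(T)W(\Delta))$.

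Second, we remove the bias of the coarse summary. We average many copies with small $K$, and correct the average with fewer and fewer copies of larger $K$. The squared error falls faster than the size grows, so both the total size and the total variance are geometric sums.

The second step is the multilevel Monte Carlo method of Heinrich [12] and Giles [11]. Woodruff, Xie and Zhou [20] recently used such telescoping over the accuracy of a sketch for norm estimation. Our counters descend from those of Morris [18] and the counting samples of Gibbons and Matias [10]. Ben Basat et al. [3] also combine additive-error counters with fingerprints. Storing levels relative to a rough estimate follows [16], and our rough estimate uses the coin flips of [19]. The new ingredient is the coarse summary, whose counters have bounded additive error and share one budget across all resolutions.

## 3 Algorithms

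The algorithms have parameters $1\le u\le\tau$ and answer tests with $u\le\Delta\le T\le\tau$. We round $u$ and $\Delta$ down, and $\tau$ up, to powers of two. A test remains a test, and by (2) only constants change. We maintain $\min(|S|,\tau)$ and answer $0$ if $T>|S|$, so from now on $T\le|S|$. Put

$$L=\log(2\tau/u),\qquad H=\lceil\log m\rceil.$$

A *level function* $\lambda$ maps an element to the number of trailing zeros of its $H$-bit hash value. Thus $\Pr[\lambda(e)\ge r]=2^{-r}$ for $0\le r\le H$.

### 3.1 Simple Algorithm

**The guide.** Take a pairwise independent level function. For each occurrence, draw an independent $x$ with $\Pr[x\ge j]=2^{-j}$ for $0\le j\le\log\tau$. For each $j$ with $u\le2^j\le\tau$, record the largest level of an occurrence with $x\ge j$, or $0$ if there is none.

Run $161$ independent copies, and let $R_j(t)$ be the median of their records at time $t$. We call this structure the *guide*. Each copy stores a nonincreasing sequence of $L$ integers in $[0,H]$, so the guide takes $O(L+\log(m\tau))$ bits. Write $R(t)=R_{\log u}(t)$. It is nondecreasing in $t$.

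**Grids.** For a power of two $\theta\le\tau$, the grid $\Gamma_\theta$ consists of $0$ and the integers $v\in[\theta,\tau]$ such that

$$v\text{ is a multiple of }\max(1,4^{-i}\theta),\quad\text{where }2^i\theta\le v<2^{i+1}\theta.$$

Its gaps are at most $\theta$ and shrink as $v$ grows. It has at most $8^b$ points below $2^b\theta$, and it contains every power of two in $[\theta,\tau]$. Also $\Gamma_{2\theta}\subseteq\Gamma_\theta$ and $\Gamma_1=\{0,\dots,\tau\}$.

The operation $\mathrm{round}_\theta(v)$ fixes grid points. It sends any other $v$ to one of its two neighbours in $\Gamma_\theta$, using fresh coins, so that the mean is $v$.

**Rows and cells.** The simple algorithm has an *order* $\ell\ge0$; put $K=2^\ell$. It uses an $81$-wise independent level function $\lambda$ and a pairwise independent fingerprint $h$ of $10\ell$ bits. These are independent of each other and of the guide.

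Element $e$ belongs to the *cell* $c=(\lambda(e),h(e))$ in *row* $\lambda(e)$. Each cell has a value $v_c$, and only nonzero cells are stored. Row $\rho$ has a resolution $\theta_\rho$. We use the following terms.

- A row is *open* if $\theta_\rho\le\tau$. To *close* it is to erase its cells and set $\theta_\rho=2\tau$.
- An open row $\rho$ is *crowded* if more than $K$ cells in rows $\ge\rho$ have value at least $\theta_\rho$.
- The *window* at time $t$ consists of the rows $\rho$ with $|\rho-R(t)|\le L+22\ell$.

**Algorithm 1** Simple Algorithm of order $\ell$

```
 1: set every value to 0 and every resolution to max(1, u/K)
 2: for each occurrence e, after the guide has read it, do
 3:     close all rows below the window
 4:     ρ ← λ(e);  c ← (ρ, h(e))
 5:     if ρ is above the window then skip this occurrence
 6:     else if ρ is open and v_c < τ then v_c ← round_{θ_ρ}(v_c + 1)
 7:     while some row is crowded do
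 8:         ρ ← the smallest crowded row;  θ_ρ ← 2θ_ρ
 9:         if θ_ρ = 2τ then close row ρ
10:         else apply round_{θ_ρ} to the cells of row ρ, one at a time
```

To answer a $(T,\Delta)$-test $g$, put

$$r=R_{\log\Delta}(|S|),\qquad J=2^{\lfloor9\ell/10\rfloor},\qquad\Theta=\max(1,\Delta/J).$$

The output is $Z_\ell=0$ if $\theta_r>\Theta$, and otherwise

$$Z_\ell=2^r\sum_{c\text{ in rows}\,\ge r}g(v_c).$$

We compare it with the ideal estimate

$$Z=2^r\sum_{e:\lambda(e)\ge r}g(n_e),$$

whose mean is $G$ for every outcome of the guide.

**Theorem 3.1.** *Apart from the guide, the hash functions and $O(\log(m\tau))$ bits of scratch space, Algorithm 1 uses $O(2^\ell(\ell+1)^2L)$ bits. For every stream and every $(T,\Delta)$-test with $u\le\Delta\le T\le\min(\tau,|S|)$,*

$$\mathrm E\|Z\|^2=O\big(W(T)W(\Delta)\big),\qquad\mathrm E\|Z_\ell-Z\|^2=O\big(2^{-3\ell/2}\,W(T)W(\Delta)\big).$$

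*All implied constants are absolute.*

### 3.2 Main Algorithm

Let $B$ be a sufficiently large absolute constant times $\epsilon^{-2}$, and put

$$\ell^*=\lceil\tfrac23\log B\rceil,\qquad q_\ell=\lceil B\,2^{-5\ell/4}\rceil\quad(0\le\ell\le\ell^*).$$

A *seed* specifies a level function and a fingerprint of $10\ell^*$ bits. Order $\ell$ uses the first $10\ell$ fingerprint bits. A seed has $O(\log m+\log B)$ bits.

The algorithm runs $q_\ell$ *trials* of each order $\ell$. Their seeds are uniform and pairwise independent. They are recomputed when needed from one random affine map over a binary field.

**Algorithm 2** Main Algorithm

```
1: run one guide, shared by all trials
2: for each 0 ≤ ℓ ≤ ℓ* and 1 ≤ i ≤ q_ℓ, in parallel, do
3:     run Algorithm 1 of order ℓ with the seed of trial (ℓ,i)
4:     if ℓ ≥ 1, also run Algorithm 1 of order ℓ−1 with the same seed
5: on a query, let D_{ℓ,i} = Z_ℓ − Z_{ℓ−1} in trial (ℓ,i), with Z_{−1} = 0
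6: return Ĝ = Σ_ℓ (1/q_ℓ) Σ_i D_{ℓ,i}
```

**Theorem 3.2 (main theorem).** *Let $0<\epsilon<1$ and let $1\le u\le\tau$ be integers. Algorithm 2 makes one pass and always uses*

$$O\big(\epsilon^{-2}\log(2\tau/u)+\log(m\tau)\big)$$

*bits. For every stream, all $u\le\Delta\le T\le\tau$, and every $(T,\Delta)$-test $g$ given after the pass,*

$$\mathrm E\Big\|\hat G-\sum_eg(n_e)\Big\|^2\le\epsilon^2\,W(T)\,W(\Delta).$$

**Corollary 3.3.** *Let $0<\epsilon<1$ and $0<\delta\le1/3$.*

*(a) With $O((\epsilon^{-2}\log N+\log m)\log\delta^{-1})$ bits, one obtains an $(\epsilon,\Delta)$-estimate of $C(T)$ with probability $1-\delta$, for any $1\le\Delta\le T\le N$ given after the pass.*

*(b) With $O((\epsilon^{-2}\log N+\log m)\log(\delta^{-1}\log N))$ bits, one obtains $(\epsilon,\Delta_j)$-estimates of all $|C_j|$, $0\le j\le s$, that are simultaneously correct with probability $1-\delta$. The slacks $\Delta_j\le2^j$ may be given after the pass.*

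*(c) If $T$ and $\Delta$ are known in advance, $O(\epsilon^{-2}\log(2T/\Delta)+\log(mT))$ bits give an $(\epsilon,\Delta)$-estimate of $C(T)$ with probability $2/3$.*

*(d) For $\tau\ge2$, $O(\epsilon^{-2}\tau\log\tau+\log m)$ bits give $\sum_{i=1}^\tau|\hat\phi_i-\phi_i|\le\epsilon|C_0|$ with probability $2/3$.*

The next corollary compares our result directly with [19]. We read an empty maximum as $0$.

**Corollary 3.4.** *Let $\epsilon,\delta$ be as above. On every stream, $O((\epsilon^{-2}\log N+\log m)\log\delta^{-1})$ bits give, for each $0\le j\le s$, a number $\hat C_j$ with*

$$\Pr\big[a_j<\hat C_j<(1+\epsilon)b_j\big]\ge1-\delta.$$

*Moreover, $W(2^j)\le\frac43b_j$.*

Since $a_j\le|C_j|$, the hypothesis $b_j=O(a_j)$ of [19] implies $W(2^j)=O(|C_j|)$. On those streams, the error in (1) with $\Delta=\lceil\gamma2^j\rceil$ is thus a relative error, $O(\epsilon\gamma^{-1/2})|C_j|$.

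### 3.3 Lower Bounds

**Theorem 3.5.** *There is a constant $\epsilon_0>0$ with the following property. Let $N$ be sufficiently large, $m\ge N$, $\epsilon\le\epsilon_0$ and $\delta\le1/3$. Suppose that $1/\epsilon$ and $\log\delta^{-1}$ are at most $N^{1/10}$. Consider randomized one-pass algorithms for streams of length at most $N$.*

*(i) For any fixed $1\le\Delta\le T\le N^{1/10}$, producing an $(\epsilon,\Delta)$-estimate of $C(T)$ with probability $1-\delta$ requires $\Omega(\epsilon^{-2}\log(2T/\Delta)\log\delta^{-1}+\log N)$ bits.*

*(ii) Producing $(\epsilon,2^j)$-estimates of all $|C_j|$ that are simultaneously correct with probability $1-\delta$ requires $\Omega(\epsilon^{-2}\log N\cdot\log(\delta^{-1}\log N))$ bits.*

*(iii) For $4\le\tau\le N^{1/10}$, the guarantee of Corollary 3.3(d) requires $\Omega(\epsilon^{-2}\tau\log\tau+\log N)$ bits.*

In this range, all four parts of Corollary 3.3 are optimal for $m=N$. For part (a), apply (i) with $T=\lfloor N^{1/10}\rfloor$ and $\Delta=1$.

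## 4 Conclusions

A summary of $O(\epsilon^{-2})$ machine words estimates the frequency distribution of any insertion-only stream at every threshold and every resolution, in the sense of (1). In the range of Theorem 3.5, each binary digit of resolution costs $\Theta(\epsilon^{-2})$ bits. We have not optimized the constants or the update time. It remains open how many bits are needed if $W(x)$ is replaced by the smaller quantity $\sum_e\min(1,n_e^2/x^2)$.

## A Supplemental Proofs

### A.1 Proof of Theorem 3.1

We begin with one lemma on the guide and one on the counters.

**Lemma A.1.** *Fix $t$, $j$ and $x\ge1$, and let $w=W_t(2^j)>0$. Then $\Pr[2^{R_j(t)}<w/x]\le(16/x)^{81}$. If $w\ge1$, then also $\Pr[2^{R_j(t)}>xw]\le(16/x)^{81}$.*

*Proof.* Consider one copy. An element seen $n$ times passes the coin flips for $j$ at least once with probability $1-(1-2^{-j})^n$. This lies between $w_{2^j}(n)/2$ and $w_{2^j}(n)$. For $1\le a\le H$, let $Y_a$ count the elements that pass and have level at least $a$. It is a sum of pairwise independent indicators, with mean between $2^{-a}w/2$ and $2^{-a}w$.

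For the lower tail, let $a\le H$ be the least integer with $2^a\ge w/x$. The record cannot be below $a$ if $a\le0$. Otherwise, Chebyshev's inequality bounds this probability by $\Pr[Y_a=0]\le1/\mathrm EY_a\le4/x$.

For the upper tail, let $a\ge1$ be the least integer with $2^a>xw$. The record reaches $a$ with probability at most $2^{-a}w<1/x$.

The median is in a given tail only if $81$ copies are. This has probability at most $\binom{161}{81}(4/x)^{81}\le(16/x)^{81}$. ∎

For the next lemma, fix the guide and the hash functions, so that only the rounding is random. Consider only the cells in rows $\ge r$. Let $n_c$ be the number of occurrences that belong to cell $c$ and are not skipped in line 5. Say that the run *overflows* if $\theta_r$ ever exceeds $\Theta$. Initially $\theta_r\le\Theta$.

**Lemma A.2.**

*(a) At all times, $\theta_\rho$ is nonincreasing in $\rho$.*

*(b) For $y>0$, the probability that $v_c$ reaches $y$ before any overflow is at most $w_y(n_c)$.*

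*(c) For every integer $i\ge1$, the final value satisfies*

$$\Pr\big[\text{no overflow and }|v_c-\min(n_c,\tau)|\ge5i\Theta\big]\le4^{-i}w_\Theta(n_c).$$

*If $\Theta=1$ and there is no overflow, then $v_c=\min(n_c,\tau)$.*

*(d) If row $r$ is never below the window and $\sum_cw_\Theta(n_c)\le K/2$, then the run overflows with probability at most $\exp(K/2)\,2^{-K}$.*

*Proof.* (a) Line 3 closes an initial segment of the rows. Suppose that line 8 selects a row $\rho>0$. If $\theta_{\rho-1}=\theta_\rho$, then row $\rho-1$ is crowded too, contrary to the choice of $\rho$. Hence $\theta_{\rho-1}\ge2\theta_\rho$ before the doubling.

For the remaining parts, stop the process just before an overflow. By (a), until then every row $\ge r$ is open and has resolution at most $\Theta$. We regard each operation on a single cell as one step.

(b) Let $Y_c$ be $v_c$ plus the number of unskipped occurrences of $c$ still to come. Rounding is unbiased, and an occurrence ignored because $v_c=\tau$ decreases $Y_c$. So $Y_c$ is a nonnegative supermartingale that starts at $n_c$. The maximal inequality gives (b).

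(c) Let $M$ be $v_c$ minus the number of increments applied to $c$ so far. It is a martingale whose steps have size at most $\Theta$. At the end of a run without overflow, either all $n_c$ increments were applied or $v_c=\tau$. In both cases,

$$|v_c-\min(n_c,\tau)|\le|M|.$$

If $\Theta=1$, then $M=0$ throughout.

Define a piecewise linear function $\psi$ on $[0,\tau]$ with $\psi(0)=0$, whose slope on a gap of $\Gamma_\Theta$ of length $z$ is $z-1$. Then

$$0\le\psi\le\Theta^2+\sum_{i\ge0}2^i\Theta\cdot4^{-i}\Theta=3\Theta^2.$$

The grids are nested, so $\psi$ is linear on every gap of $\Gamma_\theta$ for $\theta\le\Theta$. There are two kinds of steps.

- An increment at the left end of a gap of length $z$ has variance $z-1$. It raises $\psi(v_c)$ in expectation by the slope of $\psi$ on that gap, which is at least $z-1$.
- A rounding in line 10 to resolution $\theta$ preserves the mean of $\psi(v_c)$ and has variance at most $\theta^2/4$. It occurs at most once for each power of two $\theta\le\Theta$.

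Hence, conditionally on the past at any stopping time, the expected sum of the remaining variances is at most $3\Theta^2+\Theta^2/3\le4\Theta^2$. By Kolmogorov's inequality, $M$ subsequently moves a distance $4\Theta$ with probability at most $1/4$. At the moment it first does so, it has moved less than $5\Theta$. Thus $|M|\ge5i\Theta$ requires $i$ successive such moves, which has probability at most $4^{-i}$.

If $n_c\le\Theta$, then $M\ge-\Theta$, so the first move requires $v_c\ge4\Theta$. By (b), that move has probability at most $n_c/(4\Theta)$. This gives the extra factor $w_\Theta(n_c)$.

(d) Only one cell changes in a step, and $w_\Theta$ is concave and nondecreasing. Therefore $\prod_c(1+w_\Theta(Y_c))$ is a nonnegative supermartingale. It starts at no more than $\exp(K/2)$. Just before an overflow, row $r$ is crowded and has resolution $\Theta$, so more than $K$ factors equal $2$. The maximal inequality gives (d). ∎

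*Proof of Theorem 3.1.*

**Space.** Rows below the window are closed. The window only moves up, so rows above it are empty and have their initial resolution. It suffices to store the $O(L+\ell)$ rows of the window, in order.

There are at most $L+\ell$ powers of two in $[\max(1,u/K),\tau]$. By Lemma A.2(a), all the resolutions can be stored in $O(L+\ell)$ bits, by writing the differences of their logarithms in unary.

For a nonzero cell $c$ in row $\rho$, let $\beta_c\ge1$ be the number of powers of two $y$ with $\theta_\rho\le y\le v_c$. The value $v_c$ is among the first $8^{\beta_c}$ points of its grid. So the cell and its fingerprint have a self-delimiting code of $O(\beta_c+\ell)$ bits.

Fix $y$, and let $\rho$ be the smallest row with $\theta_\rho\le y$. Every cell that counts $y$ lies in a row $\ge\rho$ and has value at least $\theta_\rho$. Between updates no row is crowded, so at most $K$ cells count $y$. Summing over $y$ gives

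$$\sum_c\beta_c\le K(L+\ell).$$

During an update, line 6 adds at most $L+\ell$ to this sum. Lines 8–10 do not increase it, because a value below $2^b\theta$ is rounded to a value at most $2^b\theta<2^b(2\theta)$. The total size is therefore $O(K(\ell+1)(L+\ell))=O(K(\ell+1)^2L)$.

**A change of measure.** Write $W=W(\Delta)\ge1$ and define

$$A=\{e:\lambda(e)\ge r\},\qquad U=\sum_{e\in A}w_T(n_e),\qquad V=\sum_{e\in A}w_\Delta(n_e).$$

Since $\|g(n)\|\le w_T(n)$, we have $\|Z\|\le2^rU\le2^rV$. Also $\|Z_\ell\|\le2^rK$. Indeed, if there is no overflow, then row $r$ is open and not crowded, and $g$ vanishes below $\theta_r\le T$.

For every outcome of the guide, $2^rU$ has mean $W(T)$. So we can define a probability measure by

$$\mathrm E^*[X]=\mathrm E[2^rUX]/W(T).$$

It can be sampled as follows. Run the guide as usual. Independently, choose $e^*=e$ with probability $w_T(n_e)/W(T)$. Then draw $\lambda$ conditioned on $\lambda(e^*)\ge r$. Fingerprints and rounding coins are drawn as usual.

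Given the guide and $e^*$, the levels of the other elements are $80$-wise independent and have their usual marginals. A sum of $80$-wise independent $[0,1]$-valued variables with mean $\mu$ has $80$th moment $O((1+\mu)^{80})$, as one sees by expanding the power. Here $\mu\le2^{-r}W$, and $e^*$ adds at most $1$ to $V$. With Lemma A.1, this gives

$$\mathrm E^*[V^{80}]=O(1),\qquad\mathrm E^*[(2^r/W)^{80}]=O(1).\tag{3}$$

In particular,

$$\mathrm E\|Z\|^2\le W(T)\,\mathrm E^*[2^rV]=O(W(T)W),\qquad\mathrm E[4^rU]=O(W(T)W).\tag{4}$$

By Lemma A.2(b), given the guide and the hash functions, $Z_\ell\ne0$ has probability at most $\sum_cw_T(n_c)\le U$. So $\mathrm E\|Z_\ell\|^2=O(K^2W(T)W)$ by (4). This proves the theorem for bounded $K$. From now on, $K$ exceeds a sufficiently large absolute constant. We split the error according to the value of $U$.

**Samples with $U<1/2$.** The elements of $A$ then have total frequency $TU<T/2$, so $Z=0$. For $Z_\ell$ to be nonzero, there must be no overflow, and some counter must err by more than $T/2$. This is impossible if $\Theta=1$. Otherwise $T/\Theta\ge J$, and Lemma A.2(c) bounds the conditional probability by

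$$4^{-\lfloor T/(10\Theta)\rfloor}\sum_c\frac{n_c}{\Theta}\le U\cdot\frac T\Theta\,4^{-\lfloor T/(10\Theta)\rfloor}\le UK^{-4}.$$

By (4), these samples contribute $O(K^{-2}W(T)W)$ to $\mathrm E\|Z_\ell-Z\|^2$.

**Samples with $U\ge1/2$.** Put $D=2^{-r}\|Z_\ell-Z\|\le K+V$. These samples contribute at most

$$2\,\mathrm E[4^rUD^2]=2W(T)\,\mathrm E^*[2^rD^2].$$

We claim that

$$D=O(\ell K^{-4/5})\quad\text{with }\mathrm{Pr}^*\text{-probability }1-O(K^{-8}).\tag{5}$$

Given (5), the Cauchy–Schwarz inequality and (3) yield

$$\mathrm E^*[2^rD^2]\le O(\ell^2K^{-8/5}W)+\mathrm E^*[4^r(K+V)^4]^{1/2}\cdot O(K^{-4})=O(K^{-3/2}W),$$

which completes the proof. To prove (5), we impose five conditions in turn. Each removes $\mathrm{Pr}^*$-probability $O(K^{-8})$.

*1. The sample is small.* Put $k=K/(2J)$, so that $K^{1/10}/2\le k\le K^{1/10}$. By (3) and Markov's inequality, we may assume $V\le k$.

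*2. The guide is accurate.* Let $t_0$ be the first time at which $W_{t_0}(\Delta)\ge K^{-10}W(T)$. This time is not random, and $W_{t_0}(u)\ge W_{t_0}(\Delta)$. By Lemma A.1, we may assume

$$W/K\le2^r\le KW,\qquad2^{R(|S|)}\le KW(u),\qquad2^{R(t_0)}\ge K^{-11}W(T).$$

By (2), $W(u)\le2^LW$ and $W(T)\ge2^{-L}W$. Hence

$$R(|S|)\le r+L+2\ell,\qquad R(t_0)\ge r-L-12\ell.$$

So row $r$ is never below the window. From time $t_0$ on, no row $\le r+10\ell$ is above the window.

*3. Few occurrences are skipped.* Let $n'_e$ count the occurrences of $e$ before time $t_0$, so that $\sum_ew_\Delta(n'_e)<K^{-10}W(T)$. Define

$$X=\sum_{e\in A}w_\Delta(n'_e)+\sum_{e:\lambda(e)>r+10\ell}w_\Delta(n_e).$$

Fix any guide that satisfies condition 2. The elements other than $e^*$ contribute at most $2\cdot2^{-r}K^{-10}W\le2K^{-9}$ to the mean of $X$. The element $e^*$ contributes at most

$$\sum_e\frac{w_T(n_e)}{W(T)}\,w_\Delta(n'_e)+K^{-10}\le2K^{-10}.$$

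So we may assume $X<1/K$. Then no term of $X$ is truncated at $1$. By condition 2, fewer than $\Delta/K$ occurrences of elements of $A$ are skipped.

*4. Collisions are light.* Let $Q$ be the sum of $w_\Delta(n_e)w_\Delta(n_{e'})$ over ordered pairs of distinct elements of $A$ with the same fingerprint. Given $A$ with $V\le k$, its mean is at most $k^2K^{-10}$. So we may assume $Q<1/(2K)$.

*5. The counters are accurate.* We have

$$\sum_cw_\Theta(n_c)\le(\Delta/\Theta)V\le Jk=K/2.$$

Apply Lemma A.2(d), and Lemma A.2(c) with $i=5\ell$. We may then assume that there is no overflow and that every cell in rows $\ge r$ satisfies

$$|v_c-\min(n_c,\tau)|\le25\ell\Delta/J.$$

This includes the case $\Theta=1$, where the error is zero.

Now assume all five conditions. For a cell $c$ in rows $\ge r$, let $s_c$ be the sum of $w_\Delta(n_e)$ over its elements. If $s_c<1/2$, these elements have total frequency below $\Delta/2$, and $v_c<\Delta$ by condition 5. Such a cell contributes nothing to $Z$ or to $Z_\ell$.

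At most $2k$ cells have $s_c\ge1/2$. In such a cell, let $e$ be a most frequent element. Then

$$\frac1{2K}>Q\ge\sum_{e'\text{ in }c}w_\Delta(n_{e'})\big(s_c-w_\Delta(n_{e'})\big)\ge s_c\big(s_c-w_\Delta(n_e)\big).$$

So the other elements of the cell have total frequency below $\Delta/K$, and they contribute nothing to $Z$. With condition 3, this also gives $|n_c-n_e|<\Delta/K$. Since $g(n_c)=g(\min(n_c,\tau))$, we obtain

$$\|g(v_c)-g(n_e)\|\le25\ell/J+1/K.$$

Summing over these cells gives $D=O(k\ell/J)=O(\ell K^{-4/5})$, which is (5). ∎

### A.2 Proof of Theorem 3.2 and Corollaries 3.3 and 3.4

*Proof of Theorem 3.2.* Condition on the guide. The trials are then pairwise independent, because their seeds are pairwise independent and their rounding coins are independent. The law of $Z_\ell$ is the same in trials of order $\ell$ and of order $\ell+1$. So the conditional mean of $\hat G$ telescopes to

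$$\mathrm E[Z_{\ell^*}\mid\text{guide}]=G+\mathrm E[Z_{\ell^*}-Z\mid\text{guide}].$$

Add the squared conditional bias and the conditional variances, and average over the guide. By Jensen's inequality and Theorem 3.1,

$$\begin{aligned}\mathrm E\|\hat G-G\|^2&\le\mathrm E\|Z_{\ell^*}-Z\|^2+\sum_{\ell=0}^{\ell^*}\frac{\mathrm E\|Z_\ell-Z_{\ell-1}\|^2}{q_\ell}\\&=O\big(W(T)W(\Delta)\big)\Big(2^{-3\ell^*/2}+\frac1B\sum_{\ell\ge0}2^{-\ell/4}\Big)=O\Big(\frac{W(T)W(\Delta)}B\Big).\end{aligned}$$

This is at most $\epsilon^2W(T)W(\Delta)$ by the choice of $B$.

Since $B\,2^{-5\ell^*/4}\ge1/3$, we have $q_\ell\le4B\,2^{-5\ell/4}$ for all $\ell\le\ell^*$. The trials therefore occupy

$$O\Big(BL\sum_{\ell\ge0}(\ell+1)^22^{-\ell/4}\Big)=O(BL)$$

bits. The guide, the generator of the seeds and the shared scratch space add $O(L+\log(m\tau)+\log B)$ bits. ∎

*Proof of Corollary 3.3.* Consider the ramp

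$$g(x)=\min\big(1,\max(0,(x-T+1)/\Delta)\big).$$

It is a $(T,\Delta)$-test whenever $\tau\ge2T$, and $C(T+\Delta-1)\le G\le C(T)$. Theorem 3.2 with accuracy $\epsilon/2$ and Markov's inequality give (1) with probability $3/4$.

For (c), take $u=\Delta$ and $\tau=2T$. For (a), take $u=1$ and $\tau=2N$, and return the median of $O(\log\delta^{-1})$ independent runs. For (b), apply (a) with failure probability $\delta/(s+1)$.

For (d), take $u=\Delta=T=1$ and the cap $\tau+1$. Let $g(x)$ be $1/\sqrt2$ times the $x$-th unit vector of $\mathbb R^\tau$ for $1\le x\le\tau$, and $0$ otherwise. Use accuracy $\epsilon/\sqrt{6\tau}$ and put $\hat\phi=\sqrt2\,\hat G$. On the first $\tau$ coordinates,

$$\mathrm E\|\hat\phi-\phi\|_1^2\le\tau\,\mathrm E\|\hat\phi-\phi\|_2^2\le\epsilon^2|C_0|^2/3.$$

Markov's inequality gives (d). ∎

*Proof of Corollary 3.4.* For $0\le\alpha\le j$,

$$W(2^j)\le|C_{j-\alpha}|+2^{-\alpha}\big(|C_0|-|C_{j-\alpha}|\big).$$

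Since $1-4^{-y}\ge3y/4$ on $[0,1]$, this gives $W(2^j)\le\frac43b_j$.

Let $g$ be $0$ up to $2^{j-1}$, equal to $2/3$ at $2^j$, equal to $1$ from $2^{j+1}$ on, and linear on the two intervals in between. With $u=1$ and $\tau=2N$, it is a test for $T=\Delta=\lceil2^{j-1}\rceil$. By (2), $W=W(\Delta)\le3b_j$.

We have $G\ge\frac23|C_j|$ and $G\ge|C_{j+1}|$. These bounds cover the terms $\alpha=0$ and $\alpha\ge1$ of $a_j$, respectively. Likewise, $G\le\frac23|C_0|+\frac13|C_j|$, and $G\le|C_{j-1}|$ for $j\ge1$. These bounds cover the terms of $b_j$. Hence $a_j\le G\le b_j$.

Run Algorithm 2 with accuracy $\eta=10^{-4}\epsilon$. By Theorem 3.2 and Lemma A.1, with probability at least $3/4$ we have both $|\hat G-G|<3\eta W$ and $W/32\le2^r\le32W$. In that case

$$a_j\le G<\hat G+96\eta\,2^r<G+3075\eta W<(1+\epsilon)b_j.$$

Return the median of $\hat G+96\eta\,2^r$ over $O(\log\delta^{-1})$ independent runs. ∎

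### A.3 Proof of Theorem 3.5

The proof combines the gap-Hamming approach of [13] with the standard augmented indexing argument. Factors of the form $\log\delta^{-1}$ and $\log(k/\delta)$ were obtained for other problems in [15] and [17]. We give a direct argument.

**Lemma A.3.** *Let $\mathcal X$ be a finite set, and let each $x=(x^1,\dots,x^k)\in\mathcal X^k$ define a stream prefix. For each $i$, let a random suffix be given whose law depends only on $i$ and $x^1,\dots,x^{i-1}$. Suppose that whenever $x$ and $x'$ first differ at position $i$, with probability greater than $20\delta$ over this suffix, no output is correct for both resulting streams. Then an algorithm with failure probability $\delta$ uses at least $k(0.9\log|\mathcal X|-1)$ bits.*

*Proof.* Let $X$ be uniform on $\mathcal X^k$, and let $\sigma$ be the memory state after its prefix. Given $\sigma$ and $X^1,\dots,X^{i-1}$, resume the algorithm on the $i$-th random suffix. Call an extension $x'$ of $X^1,\dots,X^{i-1}$ *plausible* if the output is correct for $x'$ with probability at least $1-10\delta$.

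By Markov's inequality, $X$ is plausible with probability at least $0.9$. By hypothesis, all plausible extensions agree at position $i$. Fano's inequality therefore gives

$$I(X^i;\sigma\mid X^1,\dots,X^{i-1})\ge0.9\log|\mathcal X|-1.$$

Sum over $i$ using the chain rule. ∎

We use two standard facts. First, by the Gilbert–Varshamov bound, every alphabet of size $q\ge2$ admits a code of length $n$, distance at least $n/4$ and size at least $q^{n/10}$.

Second, by Stirling's formula, a sum of $d$ independent uniform signs exceeds $z$ with probability $\Omega(\exp(-O(z^2/d)))$ for $0\le z\le d/2$. Let $x,x'\in\{0,1\}^n$ differ in $d\ge n/8$ places, and let $y$ be uniform. Then $|x\vee y|-|x'\vee y|$ is a constant plus half a sum of $d$ independent signs. By symmetry, for $\epsilon\le1/384$,

$$\Pr\Big[\big||x\vee y|-|x'\vee y|\big|>12\epsilon n\Big]\ge p:=c_1\exp(-c_2\epsilon^2n),\tag{6}$$

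where $c_1>0$ and $c_2\ge1$ are absolute constants.

*Proof of Theorem 3.5.* We may assume that the failure probability is below any fixed constant, at a constant factor in space. In (i) and (ii), take medians of independent runs. In (iii), take the output whose median $\ell_1$ distance to all the outputs is smallest, which also triples $\epsilon$. In the stated parameter range, all the streams below have length at most $N$ and use at most $N$ element names.

**(i)** Put

$$k=\max\big(1,\lfloor\log(T/\Delta)\rfloor\big),\qquad n=\big\lfloor\ln(1/\delta)/(2c_2\epsilon^2)\big\rfloor,$$

and let $\mathcal X\subseteq\{0,1\}^n$ be a code as above. The prefix contains $\Delta\sum_{i=1}^kx^i_e2^{k-i}$ copies of each $e\in[1,n]$.

For the $i$-th suffix, draw a uniform $y\in\{0,1\}^n$ and put $P_e=\sum_{i'<i}x^{i'}_e2^{k-i'}$. If $y_e=1$, append $T+\Delta-1$ copies of $e$. If $y_e=0$, append

$$T+\Delta-1-\Delta(P_e+2^{k-i})$$

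copies. This number is nonnegative, because $P_e+2^{k-i}\le2^k-1$.

The final frequency of $e$ is at least $T+\Delta-1$ if $x^i_e\vee y_e=1$, and at most $T-1$ otherwise. Also $W(T),W(\Delta)\le n$. So a correct output is within $\epsilon n$ of $|x^i\vee y|$. By (6), Lemma A.3 applies, since $p\ge c_1\sqrt\delta>20\delta$. It gives $\Omega(kn)$ bits, which is the first term of (i).

**(ii)** Put

$$k=\lfloor\tfrac16\log N\rfloor,\qquad n=\big\lfloor\ln(k/\delta)/(2c_2\epsilon^2)\big\rfloor.$$

Take one binary code of length $kn$, and split each codeword $x$ into blocks $x_1,\dots,x_k$ of length $n$. Assign $2^{k-i}$ separate elements to each coordinate of block $i$. The prefix contains $2\cdot8^i$ copies of each of them if that coordinate is $1$. The suffix is built in the same way from a uniform $y\in\{0,1\}^{kn}$. The total length is at most $6n8^k$.

Every element of block $i$ has frequency $0$, $2\cdot8^i$ or $4\cdot8^i$. Hence

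$$C(8^i)=C(2\cdot8^i-1)=\sum_{i'\ge i}2^{k-i'}|x_{i'}\vee y_{i'}|$$

and

$$W(8^i)\le n2^{k-i}\Big(2+\sum_{a\ge1}4\cdot4^{-a}\Big)\le4n2^{k-i}.$$

Subtract the estimates at consecutive thresholds $8^i$ and $8^{i+1}$, using $C(8^{k+1})=0$ for the last block. A correct output thus determines every $|x_i\vee y_i|$ within $6\epsilon n$.

Two codewords differ in at least $n/8$ places in each of at least $k/8$ blocks. The blocks of $y$ are independent, and $p\ge c_1\sqrt{\delta/k}$. By (6), no output is correct for both codewords with probability at least

$$1-(1-p)^{k/8}\ge1-\exp(-c_1\sqrt\delta/8)>20\delta.$$

Lemma A.3, with the whole codeword as its single position, gives $\Omega(kn)$ bits.

**(iii)** Put $q=\lfloor\tau/2\rfloor\ge2$ and $n=\lfloor q/(200\epsilon^2)\rfloor$, and take a code $\mathcal X\subseteq[1,q]^n$. The prefix contains $x_e$ copies of $e$. The suffix contains $y_e$ copies, where $y$ is uniform on $[1,q]^n$. All frequencies are at most $\tau$, and $|C_0|=n$.

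Let $x,x'$ be codewords at distance $d\ge n/4$, and let $\phi,\phi'$ be the resulting profiles. For a residue $a$ modulo $q$, define

$$\xi_a=\sum_e\big(\mathbf 1[x_e+y_e\equiv a]-\mathbf 1[x'_e+y_e\equiv a]\big),\qquad\Xi=\sum_a|\xi_a|\le\|\phi-\phi'\|_1.$$

Each $\xi_a$ is a sum of $d$ independent variables that equal $1$ and $-1$ with probability $1/q$ each, and $0$ otherwise. Put $\nu=\sqrt{2d/q}$, which is at least $1$ for small $\epsilon_0$. Then

$$\mathrm E\xi_a^2=\nu^2,\qquad\mathrm E\xi_a^4\le3\nu^4+\nu^2\le4\nu^4.$$

Hölder's inequality gives $\mathrm E|\xi_a|\ge\nu/2$. Thus $\mathrm E\,\Xi\ge q\nu/2$ and $\mathrm E\,\Xi^2\le q^2\nu^2$. By the Paley–Zygmund inequality, with probability at least $1/16$,

$$\Xi\ge q\nu/4\ge\sqrt{nq/32}>2\epsilon n.$$

In this event no output is correct for both streams. Lemma A.3 with one position gives $\Omega(n\log q)=\Omega(\epsilon^{-2}\tau\log\tau)$ bits.

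**The term $\log N$ in (i) and (iii).** We follow [1]. Two parties hold words $x,x'$ of a binary code of length $n=\lfloor\sqrt N\rfloor$. The first inserts the elements $(e,x_e)$, and the second inserts the elements $(e,x'_e)$. Each insertion is repeated $2T$ times for (i) and made once for (iii).

The number of distinct elements is $n$ if $x=x'$, and lies between $5n/4$ and $2n$ otherwise. For small $\epsilon_0$, either kind of estimate separates these two cases. The algorithm thus yields a private-coin protocol for equality on $2^{\Omega(n)}$ inputs, which requires $\Omega(\log n)=\Omega(\log N)$ bits. ∎
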